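# A Short Proof of the Minimax Optimal Design of Switchback Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switchback experiment alternates a single unit between treatment and control, and its designer must choose when to randomize and with what probabilities. Bojinov, Simchi-Levi, and Zhao found the minimax choice for the Horvitz–Thompson estimator when outcomes are bounded and carryover lasts $m$ periods. We give a short, self-contained proof of their theorem. Under fair coins, the worst-case risk of every regular design is a sum of squares, with one square for each odd-sized set of epochs. Their subset selection objective consists of the squares for single epochs and for three consecutive epochs. This observation replaces the case analyses of the original proof, and completing squares replaces its continuous relaxation. We also show that for short horizons the theorem needs the design with a single randomization to be admitted, and we determine exactly which horizons these are.

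## 1. Introduction

Firms that operate marketplaces often cannot randomize individual users, because the treatment of one user changes the outcomes of others. A common remedy is to treat the whole market as one unit and to randomize over time, as in the time series experiments of Bojinov and Shephard (2019). The designer then faces a trade-off. Frequent randomization leaves few periods free of carryover from the other treatment, while infrequent randomization leaves few independent comparisons.

Bojinov, Simchi-Levi, and Zhao (2023), henceforth BSZ, resolve this trade-off for regular switchback experiments. Their Theorem 1 shows that minimax designs use fair coins. Their main result, Theorem 2, reduces the choice of randomization points to an explicit subset selection problem. When the horizon is $nm$ with $n\ge4$, the solution has a first and a last epoch of length $2m$, and all its other epochs have length $m$.

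Later work has extended the model or changed the class of designs. Yu et al. (2025) add spillovers between units and arrive at an objective of similar form. Missault et al. (2025) carry regular designs over to experiments with many units. Guo and Liang (2026) and Hu (2026) optimize over designs with random switching times, the latter through a frequency-domain representation of the risk. We return to the original theorem, for which we know of no proof simpler than that of BSZ.

**Main Contributions.** The original proof passes through nine lemmas. Its main steps are a comparison of covariances under deletion of a randomization point, a count of pairs of periods that yields the risk, and a continuous relaxation. The first two steps each involve at least seven cases. Our proof has three short lemmas and relies on no outside result.

First, we write the worst-case risk of every fair-coin design as a sum of squares, using the fact that a nonempty set $C$ has $2^{|C|-1}$ subsets of odd size. Second, we read the BSZ objective off this sum. The omitted terms are squares, so their sign is known without any comparison of covariances. Third, we minimize the objective by one algebraic identity, which also gives uniqueness.

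Several ingredients are borrowed. BSZ observed that constant outcomes are worst because the risk has nonnegative coefficients, and they computed the covariances that we rederive. They also introduced the device of deleting a randomization point, and they complete a square at the end of their relaxation. Expansions of Horvitz–Thompson weights over subsets appear in work on network interference (Cortez-Rodriguez et al. 2023, Eichhorn et al. 2024), and our sum of squares is an instance of Parseval's identity on the discrete cube (O'Donnell 2014). What we add is its use to solve the design problem.

**Roadmap.** Section 2 sets up the problem. Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in the E-Companion.

## 2. Notation, Assumptions, and Regular Designs

### 2.1. Potential Outcomes and the Causal Effect

Fix integers $0\le m<T$ and a real number $B>0$. Write $[T]=\{1,\dots,T\}$ and $x^+=\max\{x,0\}$. Each assignment path $\mathbf w\in\{0,1\}^T$ has a fixed potential outcome $Y_t(\mathbf w)$ in period $t$. For $m<t\le T$, we call $\{t-m,\dots,t\}$ *window $t$*. The windows are exactly the intervals of $m+1$ periods in $[T]$.

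**Assumption 1 (No Anticipation and $m$-Carryover).** For $m<t\le T$, the outcome $Y_t(\mathbf w)$ depends only on the assignments in window $t$.

**Assumption 2 (Bounded Outcomes).** $|Y_t(\mathbf w)|\le B$ for all $t$ and $\mathbf w$.

These are Assumptions 1–3 of BSZ, as they apply to the periods that enter the problem. Let $\mathcal Y$ be the set of all collections $\mathbb Y$ of potential outcomes that satisfy them. Write $Y_t(\mathbf 1)$ and $Y_t(\mathbf 0)$ for the outcomes when window $t$ is entirely treated and entirely untreated. The estimand is
$$
\tau=\frac1{T-m}\sum_{t=m+1}^T\big[Y_t(\mathbf 1)-Y_t(\mathbf 0)\big].
$$

### 2.2. Regular Designs

A *regular design* $(\mathbb T,\mathbb Q)$ consists of randomization points $\mathbb T=\{1=t_0<t_1<\dots<t_K\}\subseteq[T]$ and probabilities $\mathbb Q=(q_0,\dots,q_K)\in(0,1)^{K+1}$. Put $t_{K+1}=T+1$. *Epoch $k$* is the interval $\{t_k,\dots,t_{k+1}-1\}$, of length $\ell_k=t_{k+1}-t_k$. It is *interior* if $0<k<K$. All periods of epoch $k$ receive the assignment $X_k$, where the $X_k$ are independent Bernoulli$(q_k)$ variables.

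We admit the single-epoch design $\mathbb T=\{1\}$, which has $K=0$. BSZ require $K\ge1$, and Proposition 1 treats that convention.

### 2.3. Estimation and Risk

Let $S_t\subseteq\{0,\dots,K\}$ be the set of epochs that meet window $t$, and define the inverse probability weights
$$
U_t=\prod_{k\in S_t}\frac{X_k}{q_k},\qquad V_t=\prod_{k\in S_t}\frac{1-X_k}{1-q_k}.
$$
The observed outcome is $Y_t(\mathbf 1)$ when $U_t\neq0$ and $Y_t(\mathbf 0)$ when $V_t\ne0$. The Horvitz–Thompson estimator is therefore
$$
\widehat\tau=\frac1{T-m}\sum_{t=m+1}^T\big[Y_t(\mathbf 1)U_t-Y_t(\mathbf 0)V_t\big].\tag{1}
$$
Since $\mathbb E[U_t]=\mathbb E[V_t]=1$, it is unbiased, and its risk $r(\mathbb T,\mathbb Q,\mathbb Y)=\mathbb E[(\widehat\tau-\tau)^2]$ equals its variance.

## 3. Optimal Regular Designs under the Minimax Rule

The design problem is
$$
\min_{\mathbb T,\mathbb Q}\ \max_{\mathbb Y\in\mathcal Y}\ r(\mathbb T,\mathbb Q,\mathbb Y).\tag{2}
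$$
We begin with the inner maximum. For a set $A\subseteq\{0,\dots,K\}$, let $N_A$ be the number of windows that meet every epoch in $A$. Define
$$
R(\mathbb T)=\sum_{|A|\text{ odd}}N_A^2 .
$$

**Lemma 1 (Risk as a Sum of Squares).** *Every regular design satisfies*
$$
\max_{\mathbb Y\in\mathcal Y}r(\mathbb T,\mathbb Q,\mathbb Y)\ \ge\ \frac{4B^2}{(T-m)^2}\,R(\mathbb T),
$$
*with equality if and only if $q_0=\dots=q_K=1/2$.*

The proof is in Section EC.1. The right side does not depend on $\mathbb Q$, so the first theorem of BSZ follows at once.

**Theorem 1 (Fair Coins; BSZ).** *For every $\mathbb T$, the worst-case risk is uniquely minimized by $q_0=\dots=q_K=1/2$.*

**Remark 1.** To see why odd sets appear, take fair coins and put $\varepsilon_k=2X_k-1$. Then
$$
U_t-V_t=\prod_{k\in S_t}(1+\varepsilon_k)-\prod_{k\in S_t}(1-\varepsilon_k),
$$
and the monomials of even degree cancel. When all outcomes equal $B$, this gives
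$$
\widehat\tau=\frac{2B}{T-m}\sum_{|A|\text{ odd}}N_A\prod_{k\in A}\varepsilon_k,
$$
which is an expansion in orthonormal monomials.

We turn to the randomization points. For $K\ge1$, the subset selection objective of BSZ is
$$
4\sum_{k=0}^{K}\ell_k^2+8m(t_K-t_1)+4m^2K-4m^2+4\sum_{k=1}^{K-1}\big[(m-\ell_k)^+\big]^2 .
$$
Since $t_K-t_1=\ell_1+\dots+\ell_{K-1}$, this equals $4G(\mathbb T)$, where
$$
G(\mathbb T)=\ell_0^2+\ell_K^2+\sum_{k=1}^{K-1}g(\ell_k),\qquad g(x)=(x+m)^2+\big[(m-x)^+\big]^2.\tag{3}
$$
For the single-epoch design we set $G(\{1\})=(T-m)^2$, which equals $R(\{1\})$.

**Theorem 2 (Optimal Design; BSZ).** *Let $0\le m<T$.*

*(i) A regular design solves (2) if and only if its coins are fair and $\mathbb T$ minimizes $G$. The minimax risk is $4B^2(T-m)^{-2}\min G$.*

*(ii) If $m=0$, the unique minimizer of $G$ is $\mathbb T^*=\{1,2,\dots,T\}$. If $m>0$ and $T=nm$ for an integer $n\ge4$, the unique minimizer is*
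$$
\mathbb T^*=\{1,\,2m+1,\,3m+1,\,\dots,\,(n-2)m+1\},
$$
*and the minimax risk is $16B^2(n-2)/(n-1)^2$.*

The proof is in Sections EC.2 and EC.3. It shows that $R$ and $G$ have the same minimizers and the same minimum. At other designs the two functions can differ.

**Example 1 (Randomizing in Every Period).** Let $T=120$, $m=2$, $B=10$, and $\mathbb T=[T]$. The single epochs have counts $1,2,3,\dots,3,2,1$. Each of the $118$ consecutive triples has count $1$, and all other odd sets have count $0$. Thus $R=1172$, whereas $G=1182$. Multiplying by $4B^2/(T-m)^2$ gives $33.67$ and $33.96$. These are, respectively, the simulated risk and the formula value reported for this design in Table 2 of BSZ.

It remains to compare the two conventions on $K$. Theorem 1 and Theorem 2(ii) are unaffected by requiring $K\ge1$ when $T\ge2$. For Theorem 2(i), the answer is as follows.

**Proposition 1 (Excluding the Single Epoch).** *Let $T\ge2$, and restrict both (2) and the minimization of $G$ to $K\ge1$. The two problems have the same optimal sets $\mathbb T$ if and only if $T\ge(2+\sqrt2)m$ or $T\le3$.*

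The proof is in Section EC.4. We thus obtain the equivalence under the convention of BSZ for every pair $(T,m)$ for which it is true.

**Example 2 (A Short Horizon).** Let $T=6$ and $m=2$. Among designs with $K\ge1$, the only minimizer of $G$ is $\{1,4\}$, for which $R=3^2+3^2=18$. The design $\{1,2\}$ is better, with $R=1^2+4^2=17$. The single epoch is best, with $R=16$.

## 4. Implications, Limitations, and Concluding Remarks

The proof explains the shape of the optimal design. An interior epoch of length $\ell$ meets $\ell+m$ windows, so it costs at least $(\ell+m)^2/\ell$ per period. This is smallest at $\ell=m$. An end epoch meets $m$ fewer windows than an interior epoch of the same length. In the optimal design for $T=nm$, every epoch meets exactly $2m$ windows.

Like the original theorem, our argument concerns regular designs, the Horvitz–Thompson estimator, and a known $m$. It makes no claim about other designs, and Hu (2026) obtains a smaller asymptotic worst-case risk with random durations. We have not revisited the results of BSZ on inference.

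## References

Bojinov I, Shephard N (2019) Time series experiments and causal estimands: Exact randomization tests and trading. *Journal of the American Statistical Association* 114(528):1665–1682.

Bojinov I, Simchi-Levi D, Zhao J (2023) Design and analysis of switchback experiments. *Management Science* 69(7):3759–3777. arXiv:2009.00148.

Cortez-Rodriguez M, Eichhorn M, Yu CL (2023) Exploiting neighborhood interference with low order interactions under unit randomized design. *Journal of Causal Inference* 11(1). arXiv:2208.05553.

Eichhorn M, Khan S, Ugander J, Yu CL (2024) Low-order outcomes and clustered designs: Combining design and analysis for causal inference under network interference. arXiv:2405.07979.

Guo W, Liang T (2026) Experimental design when N equals one. arXiv:2606.28200.

Hu Y (2026) Spectral design of random-duration switchbacks. arXiv:2609.13698.

Missault P, Masoero L, Delbé C, Richardson T, Imbens G (2025) Robust and efficient multiple-unit switchback experimentation. arXiv:2506.12654.

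O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press).

Yu H, Ma W, Liu H (2025) Minimax optimal design with spillover and carryover effects. arXiv:2501.14602.

# E-Companion

## EC.1. Lemma 1: The Worst-Case Risk

*Proof of Lemma 1.* Fix windows $s$ and $t$, possibly equal, and let $C=S_s\cap S_t$. Independence of the coins gives
$$
\mathbb E[U_sU_t]=\prod_{k\in C}\frac1{q_k}\ge1,\qquad
\mathbb E[V_sV_t]=\prod_{k\in C}\frac1{1-q_k}\ge1,\qquad
\mathbb E[U_sV_t]=\mathbb I\{C=\emptyset\}\le1 .
$$
All the weights have mean one, so any two members of the family $\{U_t,-V_t\}_{m<t\le T}$ have nonnegative covariance. The variance of (1) is therefore a quadratic form in the outcomes with nonnegative coefficients, and it is largest when all outcomes equal $B$. Hence
$$
\max_{\mathbb Y\in\mathcal Y} r=\frac{B^2}{(T-m)^2}\sum_{s,t}\mathbb E\big[(U_s-V_s)(U_t-V_t)\big].
$$
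The $(s,t)$ term is zero if $C=\emptyset$. Otherwise it equals
$$
\prod_{k\in C}\frac1{q_k}+\prod_{k\in C}\frac1{1-q_k}\ \ge\ 2\prod_{k\in C}\frac1{\sqrt{q_k(1-q_k)}}\ \ge\ 4\cdot2^{|C|-1},
$$
by the AM–GM inequality. Equality holds throughout if and only if $q_k=1/2$ for all $k\in C$.

A nonempty set $C$ has $2^{|C|-1}$ subsets of odd size, and the empty set has none. Therefore
$$
\sum_{s,t}\mathbb E\big[(U_s-V_s)(U_t-V_t)\big]\ \ge\ 4\sum_{s,t}\ \sum_{|A|\text{ odd}}\mathbb I\{A\subseteq S_s\}\,\mathbb I\{A\subseteq S_t\}\ =\ 4\sum_{|A|\text{ odd}}N_A^2 .
$$
Every epoch belongs to some $S_t=S_t\cap S_t$, so equality holds if and only if all coins are fair. ∎

## EC.2. Structural Results

**Lemma EC.1 (End Epochs).** *If $\ell_0\le m$ or $\ell_K\le m$, then merging that epoch with its neighbor strictly decreases both $R$ and $G$.*

*Proof.* Since $T>m$, we have $K\ge1$. Both $R$ and $G$ are invariant under reversal of time, so assume $\ell_0\le m$.

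A window has $m+1$ periods, so every window that meets epoch $0$ also meets epoch $1$. The merged epoch thus meets the same windows as epoch $1$ did. Merging therefore deletes from $R$ the terms with $0\in A$, including $N_{\{0\}}^2>0$, and leaves the other terms unchanged.

In $G$, if $K\ge2$, merging replaces $\ell_0^2+g(\ell_1)$ by $(\ell_0+\ell_1)^2\le g(\ell_1)$. If $K=1$, it replaces $\ell_0^2+\ell_1^2$ by $(T-m)^2\le\ell_1^2$. ∎

**Lemma EC.2 (Comparison of $R$ and $G$).** *If $\ell_0,\ell_K>m$, then $R(\mathbb T)\ge G(\mathbb T)$. If in addition $\mathbb T$ minimizes $G$, then $R(\mathbb T)=G(\mathbb T)$.*

*Proof.* For $K=0$ the two sides agree by definition, so let $K\ge1$. Window $t$ meets epoch $k$ exactly when $t_k\le t<t_{k+1}+m$. Because $\ell_0,\ell_K>m$, the restriction $m<t\le T$ removes $m$ values from this range for $k=0$ and for $k=K$, and none for interior $k$. Hence
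$$
N_{\{0\}}=\ell_0,\qquad N_{\{K\}}=\ell_K,\qquad N_{\{k\}}=\ell_k+m\quad(0<k<K).
$$
If $A$ has least element $i$ and greatest element $j>i$, then $N_A$ counts the $t$ with $t_j\le t<t_{i+1}+m$. All such $t$ satisfy $m<t\le T$, so
$$
N_A=(m-\ell_{i+1}-\dots-\ell_{j-1})^+ .\tag{4}
$$
In particular, $N_{\{k-1,k,k+1\}}=(m-\ell_k)^+$. By (3), the singletons and the consecutive triples contribute exactly $G$ to $R$. The remaining terms are squares, so $R\ge G$.

Suppose $R>G$. Then $N_A>0$ for some other odd set $A$, which must have $j-i\ge3$. By (4), the interior epochs $i+1$ and $i+2$ have lengths $a$ and $b$ with $a+b<m$. Since $g(x)=2m^2+2x^2$ for $0\le x\le m$,
$$
g(a+b)<4m^2<g(a)+g(b).
$$
Merging these two epochs decreases $G$, so $\mathbb T$ does not minimize $G$. ∎

## EC.3. Theorem 2: The Optimal Design

*Proof of Theorem 2.* (i) Let $\mathbb T_R$ be any minimizer of $R$, and let $\mathbb T_G$ be any minimizer of $G$. By Lemma EC.1, both have end epochs longer than $m$. Lemma EC.2 then gives
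$$
G(\mathbb T_G)\le G(\mathbb T_R)\le R(\mathbb T_R)\le R(\mathbb T_G)=G(\mathbb T_G).
$$
Equality holds throughout, so $R$ and $G$ have the same minimum and the same minimizers. Lemma 1 now yields (i).

(ii) If $m=0$, then $G=\sum_k\ell_k^2\ge\sum_k\ell_k=T$, with equality exactly when every $\ell_k=1$.

Now let $m>0$ and $T=nm$ with $n\ge4$. For $K\ge1$, completing the squares in (3) and using $\sum_k\ell_k=T$ gives
$$
G=4mT-8m^2+(\ell_0-2m)^2+(\ell_K-2m)^2+\sum_{k=1}^{K-1}\Big\{(\ell_k-m)^2+\big[(m-\ell_k)^+\big]^2\Big\}.
$$
Thus $G\ge4mT-8m^2$, with equality exactly when the epoch lengths are $2m,m,\dots,m,2m$. These lengths, with $n-4$ interior epochs, define $\mathbb T^*$. The single epoch is strictly worse, because $(T-m)^2=4mT-8m^2+(T-3m)^2$. Hence $\min G=4m^2(n-2)$, and (i) gives the stated risk. ∎

## EC.4. Proposition 1: Excluding the Single Epoch

*Proof of Proposition 1.* By Lemma 1, we must compare the minimizers of $R$ and $G$ over $K\ge1$. Note that $T\ge(2+\sqrt2)m$ is equivalent to $T^2/2\le(T-m)^2$.

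First suppose this inequality holds. Two epochs of lengths $\lfloor T/2\rfloor$ and $\lceil T/2\rceil$ give $G=\lceil T^2/2\rceil\le(T-m)^2=G(\{1\})$. The common set of unrestricted minimizers of $R$ and $G$ therefore contains a design with $K\ge1$. Its members with $K\ge1$ are exactly the solutions of each restricted problem.

Next suppose $T<(2+\sqrt2)m$, so that $m\ge1$ and $T<4m$. For $K\ge1$, apply $x^2\ge Tx-T^2/4$ to the two end epochs and $g(x)\ge4mx\ge Tx$ to the interior epochs. Summing gives
$$
G\ge T^2/2>(T-m)^2 .
$$
So $\{1\}$ is the unique minimizer of $G$, and hence of $R$. Since $R$ is an integer, every design with $K\ge1$ has $R\ge(T-m)^2+1$. The design $\{1,2\}$ attains this bound, because it has $N_{\{0\}}=1$ and $N_{\{1\}}=T-m$. If $T\ge4$, it does not minimize $G$ over $K\ge1$, since $G(\{1,2\})-G(\{1,3\})=2T-6>0$. The two solution sets then differ.

Only the cases $T\le3$ with $m\ge1$ remain. If $T=2$, there is just one design with $K\ge1$. If $T=3$, Lemma EC.1 eliminates $\{1,2,3\}$ from both problems. The other two designs are time reversals of each other, so both are optimal in both problems. ∎
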